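# Remarks on the Limits of Razumikhin and Output Feedback Criteria for Output Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Razumikhin criteria and output feedback margins for input-to-output stability (IOS) are qualitative results. We determine how fast the output must converge under them, for delay systems with delay-free output maps. Let a system be IOS with exponential rate $a$ and unit gain, and apply output feedback of gain $e^{-\mu}<1$. If the state is bounded, the worst-case decay is $\exp(-\sqrt{2a\mu t})$. If the state grows at most like $e^{bt}$, it is $t^{-\mu/\ln(1+b/a)}$. Both exponents are determined up to an arbitrarily small relative error. In particular, a globally stable, exponentially IOS, real analytic system on $\mathbb R^4$ loses exponential output convergence under arbitrarily small linear feedback. Under robust forward completeness alone, convergence is uniform but can be arbitrarily slow. Under forward completeness alone, an exponentially IOS system with one delay can have no $\mathcal K_\infty$ margin.

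## 1 Introduction

The IOS property and its output-Lagrange variant OL-IOS were studied for delay-free systems by Sontag and Wang [13]. Gallolu Kankanamalage, Lin and Wang [4] carried them over to delay systems. Following the small-gain view of the Razumikhin method [14], they obtained trajectory-based criteria for IOS under global stability, and for OL-IOS under a bounded-state condition [4, Proposition 4.2]. They also showed that a robustly forward complete IOS system has a $\mathcal K_\infty$ margin under output feedback [4, Proposition 6.2].

It is natural to ask whether the hypotheses on the state can be dropped, and whether exponential estimates with linear gains lead to exponential conclusions. The IOS small-gain theorems of [6, 8, 9] and the superposition theorems of [1] are qualitative; see [7] for a recent survey. Exponential small-gain theorems are available when the estimates bound the state itself, as in [5]. We know of no earlier sharp rate for estimates that bound only an output.

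Our first contribution is to find these rates. For a system with exponential rate $a$ and unit gain, under feedback of gain $e^{-\mu}<1$, they are as follows. The exponents in the first two rows are exact up to an arbitrarily small relative error.

| Hypothesis on the state | Worst-case output decay |
|---|---|
| bounded | $\exp(-\sqrt{2a\mu t})$ |
| growth at most $e^{bt}$, $b>0$ | $t^{-\mu/\ln(1+b/a)}$ |
| robust forward completeness | uniform, but arbitrarily slow |
| forward completeness | no uniform decay |

The upper bounds come from restarting the estimate repeatedly, a standard argument used also in [4, 8, 9]. The main work lies in the lower bounds. An exponential estimate allows a system with bounded state to store a value $s$ for a time of about $a^{-1}\ln(1/s)$. Feedback can copy the stored value to a second register, reduced by the factor $e^{-\mu}$. The $k$-th copy is then stored for a time of about $\mu k/a$, so $k$ copies last about $\mu k^2/(2a)$. Alternating registers were used by Branicky [2] to simulate iterations by differential equations. Our analytic example drives them by slow passages near a heteroclinic cycle, a phenomenon familiar from [12].

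Our second contribution is the last row of the table. Mancilla-Aguilar and Haimovich [11] showed that forward completeness of a delay system need not be robust, and nonuniform attractivity was exhibited in [3]. Using the system of [11] as a component, we construct a system that is exponentially IOS, uniformly on bounded sets, and yet has no feedback margin at all.

Sections 2 and 3 fix the setting. Section 4 treats the Razumikhin criteria, and Section 5 treats output feedback and states the lower bounds. Proofs are in Section 6, with one technical lemma deferred to the Appendix. Section 7 concludes.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for supremum norms, and $s^+=\max\{s,0\}$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. The class $\mathcal N$ consists of the continuous nondecreasing functions on $[0,\infty)$ that vanish at zero. For a fixed $\theta>0$, the history of $x$ is $x_t(s)=x(t+s)$, $s\in[-\theta,0]$. Constants denoted by $C$ may change from line to line.

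## 2 Preliminaries

Consider
$$\dot x(t)=f(x_t,u(t)),\qquad y(t)=h(x(t)),\qquad x_0=\xi\in C([-\theta,0],\mathbb R^n).\tag{1}$$
The maps $f$ and $h$ are locally Lipschitz, $f$ is bounded on bounded sets, and $h(0)=0$. Fix $\sigma_0\in\mathcal K_\infty$ with $|h(x)|\le\sigma_0(|x|)$. Inputs are measurable and locally essentially bounded. Delay-free systems are a special case.

**Definition 2.1.** A forward complete system (1)

- is *robustly forward complete* (RFC) if $\sup\{\|x_t\|:\|\xi\|\le r,\ \|u\|\le r,\ t\le T\}<\infty$ for all $r,T$;
- has *growth exponent* $b\ge0$ if for each $r$ there is $C$ such that $\|x_t\|\le Ce^{bt}$ whenever $\|\xi\|,\|u\|\le r$;
- is *globally stable* (GS) if $\|x_t\|\le\sigma(\|\xi\|)+\sigma(\|u\|)$ for some $\sigma\in\mathcal K_\infty$.

GS implies growth exponent $0$, which is the bounded-state condition UBIBS of [4]. A globally Lipschitz $f$ gives a finite growth exponent, by Grönwall's inequality.

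**Lemma 2.2.** Let $\dot v=-k(t)v+g(t)(u-v)$ be scalar, with $k,g\ge0$, and put $V=(|v|-\|u\|)^+$. Then $\dot V\le-(k+g)V$ almost everywhere. In particular, $|v(t)|\le\max\{|v(0)|,\|u\|\}$.

Indeed, where $V>0$ we have $\frac{d}{dt}|v|\le-k|v|-gV$.

## 3 Notions on Output Stability

A forward complete system is *IOS with gain* $\gamma$ if
$$|y(t)|\le\max\{\beta(\|\xi\|,t),\gamma(\|u\|)\}$$
for some $\beta\in\mathcal{KL}$. It is *OL-IOS in the history norm* if, in addition, $|y(t)|\le\max\{\sigma(\|y_0\|),\sigma(\|u\|)\}$ for some $\sigma\in\mathcal K$. Here $y_0$ is the output history on $[-\theta,0]$.

**Definition 3.1.** A forward complete system is *$a$-exponentially IOS*, where $a>0$, if for some $M$ all its trajectories satisfy
$$|y(t)|\le M\|\xi\|e^{-at}+\|u\|.\tag{2}$$

Any linear gain can be normalized to one by scaling the input. Several examples also satisfy the output-Lagrange estimate
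$$|y(t)|\le\max\{|y(0)|,\|u\|\},\tag{3}$$
and so are OL-IOS in the sense of [4, 13]. By causality, $\|u\|$ can be taken over $[0,t]$ in all these estimates.

## 4 The Razumikhin Method

Let $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K_\infty$ and $\rho,\kappa\in\mathcal N$, with $\kappa(s)<s$ for $s>0$. The first two criteria in [4, Proposition 4.2] assume, along all trajectories,
$$|y(t)|\le\max\Big\{\beta(\|\xi\|,t),\ \kappa\big(\max_{[-\theta,t]}|y|\big),\ \gamma(\|u\|)\Big\},\tag{4}$$
respectively
$$|y(t)|\le\max\Big\{\beta\Big(\|y_0\|,\frac{t}{1+\rho(\|\xi\|)}\Big),\ \kappa\big(\max_{[-\theta,t]}|y|\big),\ \gamma(\|u\|)\Big\}.\tag{5}$$
Define
$$\omega_{a,b,\mu}(t)=\begin{cases}\exp(-\sqrt{2a\mu t}),&b=0,\\ (1+t)^{-\mu/\ln(1+b/a)},&b>0.\end{cases}$$

**Theorem 1.** Let (1) be RFC.

(a) Condition (4) implies IOS with gain $\gamma$. Condition (5) implies OL-IOS in the history norm.

(b) Suppose that (4) holds with $\beta(r,t)=Mre^{-at}$ and $\kappa(s)=e^{-\mu}s$, and that the system has growth exponent $b$. Then for each $r$ there is $C$ such that
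$$|y(t)|\le\max\{C\omega_{a,b,\mu}(t),\gamma(\|u\|)\}\qquad\text{whenever }\|\xi\|\le r.$$

Part (a), which replaces GS and UBIBS by RFC, is a routine extension in the spirit of [9]. We show below that RFC cannot be weakened to forward completeness, and that the exponents in (b) are optimal.

## 5 Output Stability Under Output Feedback

For a locally Lipschitz $\lambda\in\mathcal K_\infty$, let $\Sigma_\lambda$ be system (1) with
$$u(t)=d(t)\lambda(|y(t)|),\qquad |d(t)|\le1.$$
It is *robustly globally asymptotically output stable* (RGAOS) if it is forward complete and $|y(t)|\le\beta(\|\xi\|,t)$ for some $\beta\in\mathcal{KL}$ independent of $d$.

### 5.1 Guaranteed Decay

**Proposition 5.1.** Let (1) be RFC and $a$-exponentially IOS.

(a) If $\lambda(s)=e^{-\mu}s$ with $\mu>0$, then $\Sigma_\lambda$ is RGAOS. If moreover (1) has growth exponent $b$, then for all $r>0$ and $\mu_1\in(0,\mu)$ there is $C$ such that $|y(t)|\le C\omega_{a,b,\mu_1}(t)$ whenever $\|\xi\|\le r$.

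(b) If (1) has growth exponent $0$ and $\lambda(s)=\frac14\min\{s,s^{1+\varepsilon}\}$ with $\varepsilon>0$, then the outputs of $\Sigma_\lambda$ decay exponentially, uniformly for $\|\xi\|\le r$.

### 5.2 Lower Bounds

The next theorem shows that the power $1+\varepsilon$ in (b) cannot be lowered to $1$, however small the coefficient.

**Theorem 2.** Let $a,\mu,\varepsilon>0$. There are a real analytic delay-free system on $\mathbb R^4$, with scalar input and output, and an initial state $\xi^*$ with the following properties.

(a) The system is GS and $a$-exponentially IOS.

(b) For every $\mu'>0$, the output from $\xi^*$ under $u=e^{-\mu'}y$ is positive and satisfies
$$\liminf_{t\to\infty}\frac{\ln y(t)}{\sqrt t}>-\infty.$$

(c) For $\mu'=\mu$, this lower limit is at least $-(1+\varepsilon)\sqrt{2a\mu}$.

There is also a locally Lipschitz output $\bar y\ge|y|$ that satisfies both (2) and (3).

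The trajectories in (b) also belong to the feedback system built on $\bar y$, with $d=y/\bar y$. Thus the output-Lagrange property does not improve the rate.

**Theorem 3.** Let $a>0$. In each of the following cases there is a delay-free system on $\mathbb R^3$, with smooth $f$, that satisfies (2), (3) and the stated properties.

(a) Given $b,\varepsilon>0$: the maps $f,h$ are globally Lipschitz and the system has growth exponent $b$. From one fixed initial state, for every $\mu>0$, the feedback $u=e^{-\mu}y$ gives
$$y(t)\ge c_\mu(1+t)^{-(1+\varepsilon)\mu/\ln(1+b/a)},\qquad c_\mu>0.$$

(b) Given $\lambda$ and a positive function $\omega$ decreasing to zero: the system is RFC, and some trajectory of $\Sigma_\lambda$ satisfies $y(t)/\omega(t)\to\infty$.

**Theorem 4.** There is a forward complete system on $\mathbb R^6$, with one discrete delay and $f$ Lipschitz on bounded sets, that satisfies (2) with $a=M=1$, satisfies (3), and has the following properties.

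(a) $\Sigma_\lambda$ is not RGAOS for any $\lambda$.

(b) Under $u=y/4$ it becomes a forward complete system that satisfies both (4) and (5) but is not IOS.

Hence forward completeness cannot replace the state hypotheses in Statements 1 and 2 of either Proposition 4.2 or Proposition 6.2 of [4]. The delay is essential here, because forward complete delay-free systems are RFC [10, Proposition 5.1].

**Corollary 5.2.** Neither $\sqrt{2a\mu}$ nor $\mu/\ln(1+b/a)$ can be replaced by a larger number in Theorem 1(b).

The last consequence concerns output redefinition, the subject of [4, Theorem 1]. Even for an exponentially IOS system, a redefinition need not have an exponential state-independent estimate with linear gain.

**Corollary 5.3.** For the system of Theorem 2, no continuous $\tilde h:\mathbb R^4\to\mathbb R$ with $\tilde h\ge|h|$ satisfies
$$\tilde h(x(t))\le M'\tilde h(x(0))e^{-a't}+G\|u\|$$
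along all trajectories, for any $M',a',G>0$. In particular, no $C^1$ function $U\ge h^2$ satisfies $\dot U\le-c_1U+c_2u^2$ with $c_1,c_2>0$.

## 6 Proofs

### 6.1 Proofs of Theorem 1 and Proposition 5.1

**Lemma 6.1.** Let $\beta\in\mathcal{KL}$, let $\kappa\in\mathcal K$ satisfy $\kappa(s)<s$ for $s>0$, and let $\Gamma\ge0$, $s_0>0$. Suppose a trajectory satisfies $\|x_t\|\le\chi(t)$ for $t\ge0$, $|y|\le s_0$ on $[-\theta,\infty)$, and
$$|y(t)|\le\max\Big\{\beta(\|x_\tau\|,t-\tau),\ \kappa\big(\max_{[\tau-\theta,t]}|y|\big),\ \Gamma\Big\},\qquad0\le\tau\le t.\tag{6}$$
Put $s_{k+1}=\kappa(s_k)$, $t_0=0$ and $t_{k+1}=t_k+\theta+\Delta_k$, where $\Delta_k\ge0$ satisfies $\beta(\chi(t_k),\Delta_k)\le s_{k+1}$. Then $s_k\to0$, and $|y(t)|\le\max\{s_k,\Gamma\}$ for $t\ge t_k-\theta$.

*Proof.* The decreasing sequence $s_k$ converges to a fixed point of $\kappa$, hence to zero. The bound holds for $k=0$. If it holds for $k$, then (6) with $\tau=t_k$ gives $|y(t)|\le\max\{s_{k+1},\Gamma\}$ for $t\ge t_k+\Delta_k$. ∎

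*Proof of Theorem 1.* In part (a) we may replace $\kappa$ by $(\kappa+\mathrm{id})/2\in\mathcal K$. Let $\sigma(r)=\max\{\sigma_0(r),\beta(r,0)\}$. Taking the maximum in (4) over a finite interval and using $\kappa(s)<s$ gives
$$|y(t)|\le\max\{\sigma(\|\xi\|),\gamma(\|u\|)\}.\tag{7}$$

Fix $r>0$ and $\|\xi\|\le r$. If $\gamma(\|u\|)\ge\sigma(r)$, then $|y|\le\gamma(\|u\|)$. Otherwise $|y|\le s_0:=\sigma(r)$ and $\|u\|\le\gamma^{-1}(s_0)$, so RFC provides a bound $\chi$ depending only on $r$. Time invariance gives (6) with $\Gamma=\gamma(\|u\|)$, and Lemma 6.1 applies.

Let $\Psi(r,t)$ be the supremum of those values $|y(\tau)|$, with $\tau\ge t$ and $\|\xi\|\le r$, that exceed $\gamma(\|u\|)$; set $\sup\emptyset=0$. Then $\Psi(r,t)\le\sigma(r)$, $\Psi$ is monotone in each variable, and $\Psi(r,t)\to0$ as $t\to\infty$. It is therefore majorized by the $\mathcal{KL}$ function
$$re^{-t}+\int_1^2\!\!\int_0^1\Psi(rs,(t-\tau)^+)\,d\tau\,ds.$$
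This proves IOS with gain $\gamma$.

Condition (5) implies (4) with $\beta(\sigma_0(r),t/(1+\rho(r)))$ in place of $\beta(r,t)$. The argument for (7), applied to (5), also gives $|y(t)|\le\max\{\|y_0\|,\beta(\|y_0\|,0),\gamma(\|u\|)\}$. This proves (a).

For (b), we have $s_k=s_0e^{-\mu k}$ and $\chi(t)=Ce^{bt}$. We may take $\Delta_k=(bt_k+\mu k+C)/a$, so that
$$t_{k+1}=(1+b/a)t_k+\mu k/a+C.$$
If $b=0$, then $t_k\le\frac{\mu}{2a}(k+C)^2$. If $b>0$, then $t_k\le C(1+b/a)^k$. In both cases $s_k\le C\omega_{a,b,\mu}(t)$ for $t\in[t_k,t_{k+1}]$. ∎

*Proof of Proposition 5.1.* On the maximal interval of a closed-loop trajectory, (2) gives
$$|y(t)|\le M\|x_\tau\|e^{-a(t-\tau)}+\lambda\big(\max_{[\tau,t]}|y|\big).$$
In both cases $\lambda$ is bounded by a linear function of slope less than one. Taking $\tau=0$ therefore bounds $y$ and $u$ by a multiple of $\|\xi\|$. By RFC the trajectory is global, with a bound $\chi$ depending only on $r$.

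For $A,B\ge0$ and $0<k<k_1$,
$$A+kB\le\max\Big\{\frac{k_1}{k_1-k}A,\ k_1B\Big\}.\tag{8}$$
Hence in (a), condition (6) holds with $\Gamma=0$, an exponential $\beta$ of rate $a$, and $\kappa(s)=e^{-\mu_1}s$. The preceding proof now applies.

In (b), condition (6) holds with $\kappa=2\lambda$, and $\chi$ is constant. For large $k$, the numbers $n_k=\ln(1/s_k)$ satisfy $n_{k+1}=(1+\varepsilon)n_k+\ln2$, and we may take $\Delta_k=(n_{k+1}+C)/a$. Summing gives $t_{k+1}=O(n_k)$. Since $|y|\le e^{-n_k}$ on $[t_k,t_{k+1}]$, the decay is exponential. ∎

### 6.2 Proof of Theorem 2

Put $c=\mu/4$, and fix $L\ge3$ and an integer $N>3L$. We construct a system with rate $a_0=L/(L+1)$ and rescale time at the end.

#### 6.2.1 The system

The state is $(\phi,\psi,z_+,z_-)$. Write
$$P=\sin\phi,\qquad Q=\sin\psi,\qquad m_\pm=\tfrac12(1\pm P),$$
$$W=(1-P^2)(1-Q^2),\qquad D=c(1-2W)(1-P^2)Q.$$
With a constant $K>0$ chosen below, the system is
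$$\begin{aligned}\dot\phi&=Q\cos\phi,\qquad\dot\psi=(D-P)\cos\psi,\\ \dot z_\pm&=-\big(z_\pm^2+KW\pm2m_\mp Q+Lm_\pm^N\big)z_\pm+Lm_\pm^{N-1}u,\\ y&=m_+m_-(z_++z_-).\end{aligned}\tag{9}$$
Since $\dot m_\pm=\pm2m_+m_-Q$, the *registers* $v_\pm=m_\pm z_\pm$ satisfy
$$\dot v_\pm=-(z_\pm^2+KW)v_\pm+Lm_\pm^N(u-v_\pm),\qquad y=m_-v_++m_+v_-.\tag{10}$$
Set $\bar y=\max\{|v_+|,|v_-|\}\ge|y|$. By Lemma 2.2, $\bar y$ satisfies (3).

The angles evolve autonomously, with
$$\dot P=(1-P^2)Q,\qquad\dot Q=(1-Q^2)(D-P),\qquad\dot W=-2cW(1-2W)(1-P^2)Q^2.$$
Thus $W$ is nonincreasing if $W(0)\le\frac12$ and nondecreasing if $W(0)\ge\frac12$. If $W(0)>0$, then $W$ stays positive, and we write $P=\tanh p$, $Q=\tanh q$, $E=-\ln W$.

A *phase* is an interval $I=[s,t]$ with no zero of $P$ in its interior. It is *complete* if $s<t$ and $P(s)=P(t)=0$. The following lemma is proved in the Appendix.

**Lemma 6.2.** Let $C_0=4c+5$. There is $E_*>\ln2$, depending only on $c$, such that every phase $I=[s,t]$ with $E_*\le E(s)<\infty$ has the following properties.

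1. $|P|$ first increases and then decreases, where either part may be absent, and $\int_I(1-P^2)\le3$.
2. $0\le E(t)-E(s)\le4c$ and $|I|\le E(s)+C_0$.
3. $2\max_I|p|\ge|I|-C_0$.
4. If $I$ is complete, then $|I|\ge E(s)-C_0$ and $E(t)-E(s)\ge2c$. Moreover, $E(t)-E(s)\to4c$ uniformly as $E(s)\to\infty$.

Choose $E_0=\max\{E_*,\,2LN+4c+3C_0\}$ and $K=e^{E_0}$. While $E\ge E_0$, the zeros of $P$ are simple, and by item 2 there are infinitely many of them.

We say that $v_\pm$ *tracks* on a phase if $\pm P>0$ in its interior, and *holds* otherwise. On a tracking phase, $1-m_\pm^N\le Nm_\mp\le\frac N2(1-P^2)$. So if $E\ge E_0$ there, item 1 gives
$$\int_ILm_\pm^N\ge L|I|-2LN.\tag{11}$$

#### 6.2.2 Proof of part (a)

We first show that
$$|x(t)|\le C(|\xi|+\|u\|).\tag{12}$$
The angles cannot cross zeros of the cosine, so each moves by at most $\pi$. Also $\frac d{dt}|z_\pm|\le-|z_\pm|^3+2|z_\pm|+L\|u\|$, whence $|z_\pm|\le\max\{|\xi|,2,L\|u\|\}$. This proves forward completeness, and (12) for $|\xi|\ge\frac12$.

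If $|\xi|<\frac12$, then $1-W(0)\le|\xi|^2<\frac14$, so $W$ is nondecreasing. Hence $P^2,Q^2\le1-W\le|\xi|^2$, and the angles remain in $(-\pi/2,\pi/2)$. Moreover $m_\pm\ge W/4\ge\frac18$, so $|z_\pm|\le8\bar y\le8\max\{|\xi|,\|u\|\}$. This proves (12), and thus GS.

It remains to show that $V_\pm=(|v_\pm|-\|u\|)^+$ satisfies $V_\pm(t)\le C|\xi|e^{-a_0t}$. By symmetry we treat $V_+$. By continuous dependence on $\xi$, we may assume $W(0)>0$.

If $\|u\|\ge|\xi|$, then $V_+\equiv0$. Otherwise (12) gives $V_+(\tau)\le C|\xi|m_+(\tau)$ for every $\tau$. Lemma 2.2 then yields $V_+(t)\le C|\xi|e^{-\Phi(t)}$, where
$$\Phi(t)=\max_{0\le\tau\le t}\Big\{-\ln m_+(\tau)+\int_\tau^t(KW+Lm_+^N)\Big\}.$$
Note that $\Phi\ge0$ and $\Phi(t)\ge\Phi(s)+\int_s^t(KW+Lm_+^N)$ for $s\le t$. We show that $\Phi(t)\ge a_0t-C$, with $C$ independent of the trajectory.

Let $t_*\in[0,\infty]$ be the first time at which $E\ge E_0$. Before $t_*$ we have $KW\ge1$, so $\Phi(t)\ge t$. Suppose $t_*<\infty$, and let $T$ be the first time from $t_*$ on at which $P$ crosses zero upward. Then $[t_*,T]$ consists of a tracking phase $[t_*,t']$ and a holding phase $[t',T]$, either of which may be absent.

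- If $t_*>0$, then $E(t_*)=E_0$. Item 2 bounds $T-t_*$ by a constant, so $\Phi(t)\ge t-C$ on $[0,T]$.
- If $t_*=0$, then (11) gives $\Phi(t)\ge Lt-2LN$ on $[0,t']$. On the holding phase, $m_+\le e^{-2|p|}$. Item 3, applied to $[t',t]$, therefore gives
$$\Phi(t)\ge\max\{Lt',\,t-t'\}-C\ge a_0t-C,\qquad t\in[t',T].$$

After $T$, time splits into pairs consisting of a complete tracking phase $I$ and the following holding phase $J$. Items 2 and 4 give $|J|\le|I|+4c+2C_0$ and $|I|\ge2LN+4c+2C_0$. Since $L\ge3$,
$$L|I|-2LN\ge|I|+|J|.$$
So $\Phi$ gains at least the length of the whole pair during $I$. Applying (11) also to initial segments of $I$, we obtain $\Phi(t)\ge\Phi(T)+t-T-2LN$ for $t\ge T$. This proves (2), with rate $a_0$, for both $\bar y$ and $y$.

#### 6.2.3 Proof of parts (b) and (c)

Let $\xi^*$ have $\phi=0$, $z_\pm=1$, and $\psi\in(0,\pi/2)$ chosen so that $E=E_0$. Apply $u=e^{-\mu'}y$. By (3) for $\bar y$ and by (12), the solution is global and bounded. By (10), both registers remain positive.

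Let $0=T_0<T_1<\cdots$ be the zeros of $P$, and put $I_k=[T_k,T_{k+1}]$ and $E_k=E(T_k)$. Lemma 6.2 gives
$$E_k\le E_0+4ck,\qquad E_k\sim4ck,\qquad T_k\sim2ck^2.\tag{13}$$
Set $\alpha=1-3L/N$ and fix
$$\nu>\max\{4c,\ \mu'+2\ln(1/\alpha)\}.$$
Let $\eta_k=\eta e^{-\nu k}$, with $\eta\in(0,1]$ to be chosen. Since $m_\pm\ge W/4$ and $\nu>4c$, (13) gives
$$\epsilon_k:=|I_k|\max_{I_k,\pm}\big(\eta_k^2/m_\pm^2+KW\big)\longrightarrow0,$$
uniformly in $\eta$.

On $I_k$, write $(v,m)$ for the tracking register and its weight, and $(\hat v,\hat m)$ for the holding one. Thus $m\ge\frac12$ and $\hat m=1-m$. We have $4m\hat m=1-P^2\le2|\dot m|+W$. Since $m$ increases and then decreases, $\int_{I_k}m^{N-1}|\dot m|\le2/N$. Also $\hat m^N\le2m^N\hat m$. Therefore
$$L\int_{I_k}m^N\hat m\le\frac LN+o(1),\qquad L\int_{I_k}\hat m^N\le\frac{2L}N+o(1).\tag{14}$$

*Claim.* For all large $k$, independently of $\eta$, the inequality $\hat v(T_k)\ge\eta_k$ implies $\hat v\ge\alpha\eta_k$ on $I_k$ and $v(T_{k+1})\ge\eta_{k+1}$.

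Where $\hat v\le\eta_k$, equation (10) and $u\ge0$ give
$$\frac d{dt}\ln\hat v\ge-\frac{\epsilon_k}{|I_k|}-L\hat m^N.$$
By (14), $\hat v\ge\eta_k\exp(-2L/N-o(1))\ge\alpha\eta_k$ on $I_k$.

Consequently $u\ge e^{-\mu'}m\alpha\eta_k$ on $I_k$. Put $w=v/(\alpha e^{-\mu'}\eta_k)$. Where $w<1$ we have $v<\eta_k$, so
$$\dot w\ge Lm^N(1-w)-Lm^N\hat m-\frac{\epsilon_k}{|I_k|}.$$
Using (11) and (14), we obtain
$$(1-w(T_{k+1}))^+\le\exp\Big(-L\int_{I_k}m^N\Big)+\frac LN+o(1)\le1-\alpha.$$
Hence $v(T_{k+1})\ge\alpha^2e^{-\mu'}\eta_k\ge\eta_{k+1}$, which proves the claim.

The registers exchange roles at $T_{k+1}$. Choose a large $k_0$, and then $\eta$ so small that $\hat v(T_{k_0})\ge\eta_{k_0}$. By induction, $y\ge m\hat v\ge\alpha\eta_k/2$ on $I_k$ for all $k\ge k_0$. Using (13) and $4c=\mu$, and letting $\nu$ decrease to its lower bound, we get
$$\liminf_{t\to\infty}\frac{\ln y(t)}{\sqrt t}\ge-\sqrt{2/\mu}\ \max\{\mu,\ \mu'+2\ln(1/\alpha)\}.$$

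Finally, multiply the vector field in (9) by $a/a_0$. The open-loop rate becomes $a$, and the last bound is multiplied by $\sqrt{a/a_0}$. This proves (b). For (c), choose $L$ and then $N$ so large that
$$a_0^{-1/2}\big(1+2\mu^{-1}\ln(1/\alpha)\big)\le1+\varepsilon.\qquad∎$$

### 6.3 Proof of Theorem 3

*Gates.* Let $1\le T_0<T_1<\cdots$ have gaps $\ell_k=T_{k+1}-T_k\ge5$, and put $I_k=[T_k,T_{k+1}]$. For $i\in\{0,1\}$, define a piecewise affine function $\Pi_i^0\ge0$ as follows. For each $k\ge1$ with $k\equiv i\pmod 2$:

- it rises affinely from $0$ to $a(\ell_k+2)$ on $[T_{k-1}+1,T_k-1]$;
- it returns to $0$ with slope $-a$ on $[T_k-1,T_{k+1}+1]$.

It is zero before the first of these intervals. Let $\Pi_i$ be its convolution with a smooth probability density supported in $[-1,1]$, and put $g_i=a+\dot\Pi_i\ge0$. For $k\ge1$,
$$g_i=0\text{ on }I_k\ \text{ if }k\equiv i,\qquad\int_{I_k}g_i\ge a(\ell_k-4)\ \text{ otherwise}.\tag{15}$$

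Both systems contain the scalar equation $\dot p=bp$. For $p>0$, set $G_i(p)=g_i(b^{-1}\ln p)$ and $B_i(p)=\exp\Pi_i(b^{-1}\ln p)\ge1$. For $p\le0$, set $G_i=a$ and $B_i=1$. These functions are smooth, and along every solution
$$\exp\Big(-\int_s^tG_i(p)\Big)=\frac{B_i(p(s))}{B_i(p(t))}e^{-a(t-s)}\le B_i(p(s))e^{-a(t-s)}.\tag{16}$$

Suppose now that $p(0)=1$, $v_i(0)=1$, and
$$\dot v_i=G_i(p)(u-v_i),\qquad y=\max_i|v_i|,\qquad u=\lambda_0(y),\tag{17}$$
where $\lambda_0\in\mathcal K_\infty$ is locally Lipschitz and $\lambda_0(s)\le s$. Then $0<v_i\le1$ and $0<u\le1$. By (15), for $k\ge1$ one register has a constant value $\eta_k$ on $I_k$, and
$$y\ge\eta_k\text{ on }I_k,\qquad\eta_{k+1}\ge\big(1-e^{-a(\ell_k-4)}\big)\lambda_0(\eta_k).\tag{18}$$

*Proof of (a).* Fix $\delta\in(0,1)$. Take $T_k=T_0(1+\delta b/a)^k$ with $T_0$ large, so that $a\ell_k=\delta bT_k$. Checking at the break points gives $\Pi_i^0(t)\le\delta bt+C$ for $t\ge0$. Hence $B_i(p)\le C\max\{1,|p|\}^\delta$. The slopes of $\Pi_i^0$ are bounded, so $G_i$ and $G_i'$ are bounded.

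Choose $L\ge\max_i\sup G_i$ with $(1-\delta)L\ge a+b$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Consider
$$\dot p=bp,\qquad\dot v_i=\big[L+\chi(v_i)\chi(u)(G_i(p)-L)\big](u-v_i),\qquad y=\max_i|v_i|.$$
This system is globally Lipschitz. The bracket is at least $G_i(p)$, and equals $L$ when $|v_i|\ge2$. Lemma 2.2 gives (3), and hence growth exponent $b$.

Put $R=|\xi|$ and $V_i=(|v_i|-\|u\|)^+$. If $R\le2$, then (16) gives $V_i(t)\le CRe^{-at}$. If $R>2$, let $t_1=L^{-1}\ln(R/2)$. On $[0,t_1]$ we have $V_i(t)\le Re^{-Lt}\le Re^{-at}$. For $t\ge t_1$, (16) gives
$$V_i(t)\le Re^{-Lt_1}\,C(Re^{bt_1})^\delta e^{-a(t-t_1)}=2^\delta CR\,e^{(a+\delta b-(1-\delta)L)t_1}e^{-at}\le2CRe^{-at}.$$
This proves (2).

From $p=v_0=v_1=1$ under $u=e^{-\mu}y$, the cutoffs are inactive and (17) applies. The product of the factors $1-e^{-a(\ell_k-4)}$ is positive, so $\eta_k\ge c_\mu e^{-\mu k}$ for some $c_\mu>0$. After decreasing $c_\mu$,
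$$y(t)\ge c_\mu(1+t)^{-\mu/\ln(1+\delta b/a)}.$$
Taking $\delta$ close to $1$ proves (a).

*Proof of (b).* Take $b=1$ and consider
$$\dot p=p,\qquad\dot w_i=-aw_i+B_i(p)G_i(p)u,\qquad y=\max_i\frac{|w_i|}{B_i(p)}.$$
This system is RFC, since the $w_i$ equations are linear with coefficients continuous in $p$. The quotients $v_i=w_i/B_i(p)$ satisfy $\dot v_i=G_i(p)(u-v_i)$. Lemma 2.2 and (16) give (3), and (2) with $M=1$.

Start from $p=w_0=w_1=1$ and use $\lambda_0=\min\{\lambda,\mathrm{id}\}$. This gives a trajectory of $\Sigma_\lambda$ satisfying (17). Fix $T_0,T_1,T_2$, which determine $\eta_1>0$. By (18), $\eta_k\ge\underline\eta_k$, where
$$\underline\eta_1=\eta_1,\qquad\underline\eta_{k+1}=(1-e^{-a})\lambda_0(\underline\eta_k).$$
These positive numbers do not depend on $T_3,T_4,\dots$. Choose those times so that $\omega(T_k)\le\underline\eta_k/k$. Then $y\ge k\omega$ on $I_k$ for $k\ge3$. ∎

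### 6.4 Proof of Theorem 4

We use the following result [11, Proposition 7]. There is a locally Lipschitz $F:\mathbb R^3\times\mathbb R^3\to\mathbb R^3$ such that
$$\dot\zeta(t)=F(\zeta(t),\zeta(t-\theta))$$
is forward complete, is not RFC, and is uniformly globally attractive. The last property means that $\zeta(t)\to0$ uniformly over each bounded set of initial histories.

Consequently there are $T>0$ and solutions $\zeta_j$, with uniformly bounded initial histories, such that $\max_{[0,T]}|\zeta_j|\to\infty$ and $|\zeta_j(t)|\le1$ for $t\ge T$. Put
$$G(t)=(|\zeta(t)|-1)^+\,|F(\zeta(t),\zeta(t-\theta))|.$$
This dominates the absolute value of the derivative of $\frac12((|\zeta|-1)^+)^2$. Hence, along $\zeta_j$,
$$A_j:=\int_0^TG\to\infty,\qquad G(t)=0\text{ for }t\ge T.$$

With $B=\sqrt{1+p^2}$, append the scalar equations and the output
$$\dot p=(G-1)p,\qquad\dot w=-w+\frac{1+p^2G}{B}u,\qquad\dot z=-z,\qquad y=\max\{|w|/B,|z|\}.$$
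The resulting cascade is forward complete and Lipschitz on bounded sets. For $v=w/B$, direct differentiation gives
$$\dot v=g(u-v),\qquad g=\frac{1+p^2G}{1+p^2}=1+\frac{\dot B}{B}>0.$$
By Lemma 2.2,
$$(|v(t)|-\|u\|)^+\le|v(0)|\min\{1,B(0)e^{-t}\}.\tag{19}$$
Since $B(0)|v(0)|=|w(0)|$, estimate (2) holds with $a=M=1$. Lemma 2.2 also gives (3).

Let $\eta\in(0,1]$. Start with the history of $\zeta_j$ and the constant histories $p=z=1$, $w=\sqrt2\,\eta$. These initial states form a bounded set. Suppose $u\ge\eta$ on $[0,T]$ and $u\ge0$ afterwards. Then $v\ge\eta$ on $[0,T]$. For $t\ge T$ we have $p(t)=e^{A_j-t}$ and $\dot v\ge-v/(1+p^2)$. Therefore the corresponding outputs satisfy
$$\liminf_{j\to\infty}y_j(t)\ge\eta\qquad\text{for every fixed }t.\tag{20}$$
This rules out any bound $y(t)\le\beta(\|\xi\|,t)$ with $\beta\in\mathcal{KL}$.

For (a), take $\eta=\min\{1,\lambda(e^{-T})\}$, with $u=\eta$ on $[0,T]$ and $u=0$ afterwards. Since $y\ge z\ge e^{-T}$ on $[0,T]$, these are trajectories of $\Sigma_\lambda$, and (20) applies.

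For (b), estimate (3) bounds $y$ and $u=y/4$, so the closed loop is forward complete. Relation (20) holds with $\eta=e^{-T}/4$, so the closed loop is not IOS. By (2) and (8), it satisfies (4) with $\beta(r,t)=2re^{-t}$ and $\kappa(s)=s/2$.

Finally, $B(0)\le1+\|\xi\|$, and $\min\{1,Re^{-t}\}\le\exp(1-t/(1+\ln R))$ for all $R\ge1$. Thus (19) and (8) give (5), with $\beta(r,t)=2re^{1-t}$, $\rho(r)=\ln(1+r)$ and the same $\kappa$. ∎

### 6.5 Proofs of Corollaries 5.2 and 5.3

For Corollary 5.2, take $\mu_2>\mu$. Use the system of Theorem 2 built for $\mu_2$, or the system of Theorem 3(a), and close the loop by $u=e^{-\mu_2}y$. The closed loop retains its growth exponent. By (2) and (8), it satisfies (4) with rate $a$ and $\kappa(s)=e^{-\mu}s$. The lower bounds of Theorems 2 and 3 give the assertion as $\mu_2\downarrow\mu$ and $\varepsilon\downarrow0$.

For Corollary 5.3, suppose $\tilde h$ exists. Take the bounded trajectory of Theorem 2(b) with $Ge^{-\mu'}\le\frac14$, and let $S(\tau)=\sup_{t\ge\tau}\tilde h(x(t))<\infty$. If $M'e^{-a'T}\le\frac14$, then $S(\tau+T)\le S(\tau)/2$ for every $\tau$. So $y$ decays exponentially, a contradiction. For the last assertion, take $\tilde h=\sqrt U$. ∎

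## 7 Conclusion

Robust forward completeness suffices for the IOS and OL-IOS Razumikhin criteria of [4]. Forward completeness suffices neither for those criteria nor for the corresponding feedback margins. With exponential estimates and linear gains, the guaranteed rate depends on the growth of the state. It is a stretched exponential for bounded states and a power law for exponentially growing states.

Two questions remain. Our examples approach the optimal exponents within a factor $1+\varepsilon$, and we do not know whether an analytic system attains $\sqrt{2a\mu}$ exactly. It would also be useful to find conditions on the output map under which some linear margin preserves exponential convergence.

## Appendix: Proof of Lemma 6.2

The equations for $(P,Q)$ are invariant under $(P,Q)\mapsto(-P,-Q)$, so assume $P>0$ in the interior of $I$. We have
$$\dot p=Q,\qquad\dot q=D-P,\qquad E=2\ln\cosh p+2\ln\cosh q,$$
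$$\dot E=2c(1-2W)(1-P^2)Q^2.$$
At an interior zero of $Q$, we have $\dot Q=-P<0$. Thus $Q$ changes sign at most once, from positive to negative. So $P$ and $p$ first increase and then decrease, which gives
$$\int_I|\dot P|\le2,\qquad\int_I|\dot p|\le2\max_Ip.$$

Let $w=W(s)=e^{-E(s)}<\frac12$, so that $W\le w$ on $I$. Then
$$1-P^2=(1-P^2)Q^2+W\le|\dot P|+w,\qquad|D|\le c|\dot P|,\qquad0\le\dot E\le2c|\dot P|.$$
It follows that $0\le E(t)-E(s)\le4c$ and $\int_I(1-P^2)\le2+w|I|$. Since $0\le1-P\le1-P^2$, integrating $\dot q=D-P$ gives
$$\big|\,|I|-(q(s)-q(t))\,\big|\le2+2c+w|I|.\tag{21}$$

Because $|q|\le E/2+\ln2$, we obtain $|I|\le E(s)+4c+4+w|I|$. In particular,
$$w|I|\le2e^{-E(s)}(E(s)+4c+4),$$
which tends to zero as $E(s)\to\infty$. Choose $E_*$ so large that $w|I|\le1$. Items 1 and 2 follow.

Next,
$$1-Q^2=(1-Q^2)P^2+W\le(1-Q^2)P+W\le-\dot Q+(c+1)W.$$
Thus $\int_I(1-Q^2)\le c+3$, and
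$$2\max_Ip\ge\int_I|Q|\ge\int_IQ^2\ge|I|-c-3.$$
This proves item 3.

If $I$ is complete, then $q(s)>0>q(t)$, and $|q|\ge E/2$ at both endpoints. By (21), $|I|\ge E(s)-2c-3$. Item 3 then shows that $\max_IP\to1$ as $E(s)\to\infty$. Finally,
$$E(t)-E(s)=2c\int_I(1-2W)(1-P^2-W)\ge2c\Big(\int_I|\dot P|-3w|I|\Big)=4c\max_IP-6cw|I|.$$
The right-hand side tends to $4c$. Enlarging $E_*$ proves item 4. ∎
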